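\documentclass[10pt,journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\aF}{\alpha_{\rm F}}
\newcommand{\aE}{\alpha_{\rm E}}

\begin{document}
\title{Asymptotically Optimal Switching Margins for Base Station
Association and Power Control in Multichannel Cellular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selfish base station association and power control is studied on the
uplink of a cellular network in which every base station has its own
channel. Channel gains and SINR targets are arbitrary, and a mobile
switches only if this divides its power by more than a margin
$\alpha$. If every mobile offers a load of at least $\beta$, we show
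that every sequence of switches ends when
$\alpha\ln\alpha\geq1/\beta$. As $\beta\to0$, this margin is optimal
in the worst case, including its leading constant. Below a constant
fraction of it, there are networks in which no association is stable.
This disproves a conjecture of Singh, Kumar and Sundaresan, even for
equilibria that are approximate to any fixed factor. If the loads lie
in $[\beta,\rho\beta]$ for a fixed $\rho$, the least margin that
always excludes cycles is $\beta^{-(\rho-1)/(\rho+1)+o(1)}$. Finally,
a margin close to one suffices when admission control reserves a
headroom that is large compared with the spread of the loads.
\end{abstract}

\section{Introduction}
A mobile in a cellular network can save power by moving to a base
station~(BS) that has a better channel or a lighter load. Its move
raises the power needed by the mobiles it joins, and these may move in
turn. A distributed association rule is useful only if this process
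ends. A common safeguard is a switching margin, under which a mobile
ignores small savings. We ask how large the margin has to be.

In single channel networks no margin is needed (Yates~\cite{yates},
Hanly~\cite{hanly}). Singh, Kumar \& Sundaresan~\cite{sks} studied
networks in which the BSs use distinct channels, and proposed a best
response algorithm called MAPC. They proved that all improvement paths
are finite if the mobiles have a common target for the signal to
interference plus noise ratio~(SINR), or if the mobiles are
collocated, or if the BSs are
collocated~\cite[Proposition~3.2]{sks}. For arbitrary gains and
targets, they conjectured that best responses converge, and hence that
a pure Nash equilibrium exists~\cite[Conjecture~3.1]{sks}.

We treat arbitrary gains and targets. A mobile with SINR target
$\gamma_i$ offers the load $\gamma_i/(1+\gamma_i)$. Suppose that all
loads lie in $[\beta,\rho\beta]$, where $\rho=\infty$ is allowed. Let
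$\aF(\beta,\rho)$ be the least margin that makes all improvement paths
finite in all such networks, and let $\aE(\beta,\rho)$ be the least
margin at which all such networks have a stable association. Our
results are the following.
\begin{enumerate}
\item Any margin with $\alpha\ln\alpha\geq1/\beta$ ensures
convergence. For finite $\rho$, so does
$\alpha=(e^2/\beta)^{(\rho-1)/(\rho+1)}$
(Proposition~\ref{prop:conv}). At $\rho=1$ this is the single class
convergence result of~\cite{sks}.
\item Both bounds are sharp as $\beta\to0$
(Proposition~\ref{prop:cycle}). We have
$\aF(\beta,\infty)\sim1/(\beta\ln(1/\beta))$ and, for fixed $\rho$,
$\aF(\beta,\rho)=\beta^{-(\rho-1)/(\rho+1)+o(1)}$.
\item For $\rho=\infty$, even a central controller can improve the
margin by at most a constant factor, because
\[
\aE(\beta,\infty)=\Theta\Big(\frac{1}{\beta\ln(1/\beta)}\Big)
\quad\text{as }\beta\to0.
\]
Also, $\aE(\beta,\rho)$ grows at least as a power of $1/\beta$ for
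every fixed $\rho>1$ (Proposition~\ref{prop:none}). In particular, the
conjecture of~\cite{sks} is false.
\end{enumerate}
The lower bounds are worst case statements. They use many BSs, widely
varying gains and nearly saturated cells. If admission control keeps
the load of each BS at most $1-\eta$, then the margin
$1+(\rho-1)\beta/(2\eta)$ is enough (Proposition~\ref{prop:adm}).

Section~\ref{sec:pre} fixes terminology and reviews related work.
Section~\ref{sec:alg} describes the model and proves convergence.
Section~\ref{sec:low} contains the lower bounds, and
Section~\ref{sec:con} lists what remains open. One construction is
deferred to the Appendix.

\section{Game Preliminaries}
\label{sec:pre}
\subsection{Approximate Equilibria}
Consider a finite game with payoffs $u_i\geq0$, and fix $\alpha\geq1$.
\begin{definition}
An \emph{$\alpha$-move} is a change of action by one player $i$ that
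takes a profile $\mathbf a$ to a profile $\mathbf a'$ with
$u_i(\mathbf a')>\alpha u_i(\mathbf a)$. A profile that admits no
$\alpha$-move is an \emph{$\alpha$-Nash equilibrium} ($\alpha$-NE).
The game has the \emph{$\alpha$-finite improvement path} property
($\alpha$-FIP) if there is no infinite sequence of $\alpha$-moves.
\end{definition}

The case $\alpha=1$ gives the usual notions (Monderer \&
Shapley~\cite{ms}). A game with the $\alpha$-FIP has an $\alpha$-NE.

\subsection{Weighted Congestion Games}
The association game is a weighted singleton congestion game with
multiplicative player-specific constants, in the terminology of
Mavronicolas et al.~\cite{mmmt}. Milchtaich~\cite{m96} showed that
weights and player-specific costs together can destroy pure
equilibria. This can also happen when the costs are separable and the
facility cost functions are suitably chosen (Milchtaich~\cite{m09};
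see also Gairing \& Klimm~\cite{gk}). Gairing et al.~\cite{gmt} and
Georgiou et al.~\cite{gpp} studied player-specific linear costs.
Siialov et al.~\cite{ssz} recently gave singleton games without pure
equilibria when weights depend on the facility. Our setting leaves no
freedom in the cost function, and a mobile has the same weight at
every BS.

We prove convergence by means of approximate potentials, a method used
by Chen \& Roughgarden~\cite{cr} and developed by Hansknecht et
al.~\cite{hks}. Our use of the gamma function extends the product
potential of~\cite{sks} to real arguments, much as Christodoulou et
al.~\cite{cggs} extend Rosenthal's potential for polynomial costs.
Aryafar et al.~\cite{akwc} used hysteresis to obtain convergence in a
different network selection game.

For lower bounds, Christodoulou et al.~\cite{cggpw} set one heavy
player against many light ones. They also obtained $n$-player games
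with step costs and no $\alpha$-NE for $\alpha$ of order $n/\ln n$.
Skopalik \& V\"ocking~\cite{sv} passed signals through congestion
games using geometrically separated costs. We borrow both ideas. In
those works a player uses several facilities and adds up their costs,
whereas a mobile uses only one BS, so our constructions are different.

\section{Association with a Switching Margin}
\label{sec:alg}
\subsection{System Model}
We use the model of~\cite{sks}. There are $M$ mobiles and finitely
many BSs, each on its own channel with noise power $\sigma^2$. Mobile
$i$ has power gain $h_{ij}>0$ to BS $j$, SINR target $\gamma_i>0$, and
load $\beta_i=\gamma_i/(1+\gamma_i)$. Under an association
$\mathbf a=(a_1,\dots,a_M)$, the \emph{headroom} of BS $j$ is
\[
r_j(\mathbf a)=1-\sum_{l:\,a_l=j}\beta_l .
\]
The targets at BS $j$ can be met if and only if $r_j(\mathbf a)>0$,
and we then call the BS \emph{feasible}. The least power that mobile
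$i$ needs is~\cite[Proposition~3.1]{sks}
\[
c_i(\mathbf a)=\frac{\sigma^2\beta_i}{u_i(\mathbf a)},\qquad
u_i(\mathbf a):=h_{ia_i}[r_{a_i}(\mathbf a)]^+ ,
\]
where $[x]^+=\max(x,0)$. We take $u_i$ as the payoff. An $\alpha$-move
is then a switch that divides the mover's power by more than $\alpha$.
As in~\cite{sks}, we consider only networks that have a feasible
association, i.e., one under which all BSs are feasible.

\begin{definition}
Let $0<\beta<1$ and $1\leq\rho\leq\infty$, and consider all networks
with loads in $[\beta,\rho\beta]$. Then $\aF(\beta,\rho)$ is the
infimum of the $\alpha\geq1$ for which all of them have the
$\alpha$-FIP, and $\aE(\beta,\rho)$ is the infimum of those for which
all of them have an $\alpha$-NE.
\end{definition}

Clearly $\aE\leq\aF$.

\subsection{The Algorithm}
\noindent{\bf MAPC with margin $\alpha$:} The BSs broadcast their
headrooms, and the mobiles take turns in round-robin order. A mobile
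that has an $\alpha$-move switches to a BS at which it needs the least
power. The mobiles at the two affected BSs then reset their powers to
the new values of $c_l$.

For $\alpha=1$ this is the algorithm of~\cite{sks}, and the margin
requires no additional signaling. An $\alpha$-move never makes a BS
infeasible. Hence, under the $\alpha$-FIP, the algorithm stops at an
$\alpha$-NE, which is feasible if the initial association is.

\subsection{Convergence}
Let all loads be at least $\beta$, and put $w_i=\beta_i/\beta\geq1$.
The \emph{oscillation} of a function is its supremum minus its
infimum.

\begin{lemma}
\label{lem:pot}
Let $\Lambda:(0,\infty)\to\mathbb R$ and $\omega_1,\dots,\omega_M>0$.
Suppose that, for every $i$, the function
\[
E_i(x)=\frac{\Lambda(x+w_i)-\Lambda(x)}{\omega_i}-\ln x
\]
has oscillation at most $\ln\alpha$ on $(0,1/\beta]$. Then the network
has the $\alpha$-FIP.
\end{lemma}
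\begin{IEEEproof}
Along a sequence of $\alpha$-moves, the number of mobiles at
infeasible BSs never rises, and it falls whenever one of them moves.
So an infinite sequence has a tail that involves only feasible BSs.
Discard the other BSs and their mobiles, and define
\[
V(\mathbf a)=\sum_i\omega_i\ln h_{ia_i}
-\sum_j\Lambda\big(r_j(\mathbf a)/\beta\big).
\]
Let mobile $i$ move from BS $j$ to BS $k$, taking $\mathbf a$ to
$\mathbf a'$. With $x=r_j(\mathbf a)/\beta$ and
$x'=r_k(\mathbf a')/\beta$,
\[
\frac{V(\mathbf a')-V(\mathbf a)}{\omega_i}
=\ln\frac{u_i(\mathbf a')}{u_i(\mathbf a)}+E_i(x')-E_i(x).
\]
This is positive for an $\alpha$-move, so no association recurs.
\end{IEEEproof}

Let $A(\beta)>1$ be the solution of $A\ln A=1/\beta$. Note that
$A(\beta)\sim1/(\beta\ln(1/\beta))$ as $\beta\to0$. We write
$\psi=(\ln\Gamma)'$ for the digamma function. It is increasing and
concave on $(0,\infty)$, and $\psi(x+1)-\psi(x)=1/x$.

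\begin{proposition}
\label{prop:conv}
A network with arbitrary gains has the $\alpha$-FIP in each of the
following cases.
\begin{enumerate}
\item All loads are at least $\beta$, and $\alpha\geq A(\beta)$.
\item All loads lie in $[\beta,\rho\beta]$ with $\rho<\infty$, and
$\alpha\geq(e^2/\beta)^{\kappa}$, where $\kappa=(\rho-1)/(\rho+1)$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
We apply Lemma~\ref{lem:pot} with $\omega_i=1$.

$1)$ Put $b=\ln A(\beta)$, so that $be^b=1/\beta$, and let
\[
\Lambda(x)=\sum_{m=0}^{\infty}\Big[\ln\frac{b}{x+m}\Big]^+ .
\]
This function is nonnegative and nonincreasing, and it vanishes for
$x\geq b$. Also $\Lambda(1)\leq\int_0^b\ln(b/y)\,dy=b$. Since
$\Lambda(x)-\Lambda(x+1)=[\ln(b/x)]^+$,
\[
E_i(x)=\Lambda(x+w_i)-\Lambda(x+1)-\ln\max(x,b).
\]
If $b\leq x\leq1/\beta$, then $E_i(x)=-\ln x$. If $x<b$, then
$-\Lambda(1)-\ln b\leq E_i(x)\leq-\ln b$. In both cases
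$E_i(x)\in[-b-\ln b,-\ln b]$, so the oscillation is at most $b$.

$2)$ Let $\Lambda(x)=(1-\kappa)\ln\Gamma(x)-\kappa\ln\min(x,1)$. Then
\[
E_i(x)=(1-\kappa)\ln\frac{\Gamma(x+w_i)}{\Gamma(x+1)}
-\kappa\ln\max(x,1).
\]
The first term has derivative $(1-\kappa)(\psi(x+w_i)-\psi(x+1))$.
This lies in $[0,2\kappa\psi'(x+1)]$, because $\psi$ is increasing and
concave and $(1-\kappa)(w_i-1)\leq2\kappa$. Hence the oscillation of
$E_i$ on $(0,1]$ is at most $2\kappa(\psi(2)-\psi(1))=2\kappa$.
Concavity also gives $\psi'(x+1)\leq1/x$, so $|E_i'(x)|\leq\kappa/x$
for $x>1$. The oscillation on $(0,1/\beta]$ is thus at most
$\kappa(2+\ln(1/\beta))$.
\end{IEEEproof}

\subsection{Admission Control}
Suppose that a BS refuses any mobile that would take its headroom
below $\eta>0$. A much smaller margin can then be used.

\begin{proposition}
\label{prop:adm}
Let all loads lie in $[\beta,\rho\beta]$, and let
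$\alpha\geq1+(\rho-1)\beta/(2\eta)$. Then every sequence of
$\alpha$-moves along which all headrooms are at least $\eta$ is
finite.
\end{proposition}
\begin{IEEEproof}
The proof of Lemma~\ref{lem:pot} now evaluates $E_i$ only at
$x\geq\eta/\beta$. Take $\Lambda=\ln\Gamma$ and $\omega_i=w_i$. Then
$E_i(x)+\ln x$ is the mean of $\psi$ over $[x,x+w_i]$. By
monotonicity it is at least the mean over $[x,x+1]$, which is $\ln x$.
By concavity it is at most the mean over the unit interval with the
same midpoint, which is $\ln(x+(w_i-1)/2)$. Hence
$0\leq E_i(x)\leq\ln\alpha$.
\end{IEEEproof}

\begin{example}
Let the loads range from $1/33$ to $1/8$, and let $\eta=1/4$, which
limits the noise rise to about $6$~dB. Then $\alpha=1.19$, less than
$0.8$~dB, suffices for all gains and all network sizes.
\end{example}

\section{Optimality of the Margin}
\label{sec:low}
In this section we multiply all loads and headrooms by a number $Z$.
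Mobile $i$ then has \emph{weight} $Z\beta_i$, and an empty BS has
headroom $Z$. Ratios of payoffs are unchanged. A mobile \emph{fits} at
a BS if the headroom is positive after it joins. A BS is
\emph{private} if only one mobile ever uses it. We need two simple
preparations.

\emph{Splitting.} If $0<\ell<\ell'$, every
$y\geq\ell\ell'/(\ell'-\ell)$ is a sum of equal parts lying in
$[\ell,\ell']$. Indeed, $[y/\ell',y/\ell]$ has length at least one,
and so contains a positive integer.

\emph{Parameters for fixed $\rho$.} Given $1<\tau<\rho$, fix integers
$3\leq p<q$ with $\tau<q/p$ and $q/(p-2)<\rho$. Let $n$ be the largest
integer with $Z:=nq+1\leq(p-2)/\beta$, and let
$K=\lfloor\tau n\rfloor$. As $\beta\to0$,
\begin{equation}
\label{eq:par}
Z\beta\to p-2,\quad \frac Kn\to\tau,\quad
\frac{Z-Kp}{Z}\to1-\frac{\tau p}{q}>0 .
\end{equation}
For small $\beta$, weights in $[p-2,q]$ correspond to loads in
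$[\beta,\rho\beta]$.

\subsection{Improvement Cycles}
Take $K\geq1$ \emph{light} mobiles of weight $p$ and $n\geq1$
\emph{heavy} mobiles of weight $q\geq p$. Here $p$ and $q$ need not be
integers, and we assume that $Kp$, $nq$ and $p+q+1$ are less than $Z$.
A \emph{passage} through an empty BS consists of the following events,
with the mobiles of each kind taken in a fixed order.
\begin{enumerate}
\item The light mobiles enter.
\item The heavy mobiles enter one by one. Whenever the next one does
not fit, a light mobile leaves.
\item The remaining light mobiles leave, and then the heavy ones.
\end{enumerate}
The \emph{score} of a visit to a BS is $\ln(x/y)$, where $x$ is the
headroom just after the mobile enters and $y$ is the headroom just
before it leaves. Let $\phi_i$ be the score of mobile $i$ in a
passage, and let $\bar\phi$ be the average of these $K+n$ scores.

\begin{lemma}
\label{lem:cycle}
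If $\ln\alpha<\bar\phi$, some network has a cycle of $\alpha$-moves
through feasible associations. Besides the light and heavy mobiles, it
contains only groups of stationary mobiles. Each group has a
prescribed total weight of at least $Z-p-q-1$, which may be split in
any way.
\end{lemma}
\begin{IEEEproof}
We first describe the moves and then choose the gains. Each light or
heavy mobile starts at a private BS. These mobiles make passages
through BSs $1,\dots,k$, a departure from one being an arrival at the
next. Thus the light mobiles go from $t$ to $t+1$ while the heavy ones
go from $t-1$ to $t$. They leave BS $k$ for new private BSs. So far,
mobile $i$ has collected the score $k\phi_i$.

Next we equalize the scores. Let mobile $1$ be light. For each other
light or heavy mobile $i$ in turn, take a new BS with a stationary
group whose weight leaves the headroom
$\varepsilon_i=e^{-k|\phi_i-\bar\phi|}$ when both $1$ and $i$ are
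present. If $\phi_i<\bar\phi$, call $i$ the receiver and $1$ the
donor. Otherwise reverse the roles. The receiver enters, the donor
enters, the receiver leaves, and the donor leaves, both for new
private BSs. The receiver scores $-\ln\varepsilon_i+O(1)$ and the
donor scores $\ln\varepsilon_i+O(1)$, where $O(1)$ is bounded as
$k\to\infty$. Finally, all mobiles return to their starting BSs.

Visits to private BSs score zero. So every light or heavy mobile $i$
has total score $S_i=k\bar\phi+O(1)$, and it visits $m_i=k+O(1)$
distinct BSs $j_1,\dots,j_{m_i}$ in cyclic order. Let $x_s$ and $y_s$
be its entry and exit headrooms at $j_s$. Since
$\prod_s x_s/y_s=e^{S_i}$, the cyclic system
\[
h_{ij_{s+1}}x_{s+1}=e^{S_i/m_i}\,h_{ij_s}y_s
\]
has a positive solution. Choose these gains, and choose all other
gains arbitrarily. Every move of mobile $i$ multiplies its payoff by
$e^{S_i/m_i}$, which exceeds $\alpha$ for large $k$.
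\end{IEEEproof}

\begin{proposition}
\label{prop:cycle}
As $\beta\to0$,
\[
\aF(\beta,\infty)=\frac{1+o(1)}{\beta\ln(1/\beta)},
\]
and $\aF(\beta,\rho)=\beta^{-(\rho-1)/(\rho+1)+o(1)}$ for every fixed
$\rho\in[1,\infty)$.
\end{proposition}
\begin{IEEEproof}
Proposition~\ref{prop:conv} gives the upper bounds and settles
$\rho=1$.

For $\rho=\infty$, take $Z=1/\beta$, $p=n=1$, $K=\lceil\ln Z\rceil$
and $q=Z-K-1$. Let each stationary group be a single mobile. Its
weight is at least $K-1\geq1$. In a passage, the light mobiles enter
at headrooms of at least $Z-K$ and leave at headrooms $1,\dots,K$. The
heavy mobile enters at headroom $1$ and leaves at $K+1$. Hence
\[
e^{\bar\phi}\geq\Big(\frac{(Z-K)^K}{(K+1)!}\Big)^{1/(K+1)}
\sim\frac{Z}{\ln Z},
\]
because $(Z-K)^{1/(K+1)}\to e$ and $((K+1)!)^{1/(K+1)}\sim K/e$. Now
apply Lemma~\ref{lem:cycle}.

For $1<\rho<\infty$, use the parameters in~\eqref{eq:par}, and split
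the stationary groups into weights in $[p,q]$. Headrooms in a passage
are positive integers, so a heavy mobile scores at least $-\ln Z$. The
$n$ heavy mobiles leave no room for a light one. Hence every light
mobile leaves because a heavy one does not fit, and so at a headroom
of at most $q$. It scores at least $\ln((Z-Kp)/q)=\ln Z-O(1)$.
Therefore
\[
\bar\phi\geq\Big(\frac{\tau-1}{\tau+1}-o(1)\Big)\ln\frac1\beta .
\]
Apply Lemma~\ref{lem:cycle} and let $\tau$ tend to $\rho$.
\end{IEEEproof}

\subsection{Networks without Approximate Equilibria}
The moves in Lemma~\ref{lem:cycle} need not be best responses, and a
good update order might avoid the cycle. We now construct networks in
which every association admits an $\alpha$-move.

It is convenient to give each mobile a \emph{list} of BSs, and to
specify its gains only there. A \emph{state} puts each mobile at a BS
on its list or leaves it \emph{idle}, with all headrooms positive. An
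idle mobile has payoff zero. A state is \emph{stable} if no mobile has
an $\alpha$-move to a BS on its list. In a stable state, an idle
mobile fits at no BS on its list. All weights are less than $Z$.

\begin{lemma}
\label{lem:list}
If a system of lists has no stable state, then there is a network with
the same mobiles, strictly positive gains and a feasible association
that has no $\alpha$-NE, feasible or otherwise.
\end{lemma}
\begin{IEEEproof}
Add $M$ spare BSs, to which every mobile has gain $\varepsilon$. Set
all remaining unspecified gains to $\varepsilon^2$. Placing the
mobiles at distinct spare BSs is feasible. In any association, each
mobile can be alone at a spare BS. So, for small $\varepsilon$, no
mobile in an $\alpha$-NE is at an infeasible BS or at an unlisted BS
other than a spare. Declaring the mobiles at spare BSs idle gives a
state. The positive payoffs available at listed BSs have a positive
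minimum that does not depend on $\varepsilon$. Once
$\alpha\varepsilon Z$ is below this minimum, no idle mobile can fit at
a listed BS. The state is then stable, a contradiction.
\end{IEEEproof}

The next lemma arranges given mobiles in a ring, and gives each an
incentive to do the opposite of its predecessor. It is proved in the
Appendix.

\begin{lemma}
\label{lem:ring}
Let $3\leq p\leq q$ and $Z\geq q+2p^2$. Let $B_1,\dots,B_L$, with
$L\geq2$ and indices modulo $L$, be mobiles with given lists and with
weights in $[p,q]$. Let $s_m,v_m>0$ satisfy
\begin{equation}
\label{eq:ring}
\prod_{m=1}^L\frac{s_m}{v_m}\geq(4\alpha^2q)^{2L}.
\end{equation}
One can add new BSs, add new mobiles that have weights in $[p-2,p-1]$
and list only new BSs, and append two new BSs to the list of each
$B_m$, so that the following hold in every stable state.
\begin{enumerate}
\item Each $B_m$ is either at one of its two new BSs (\emph{at home})
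or at a BS on its original list (\emph{away}).
\item If $B_{m-1}$ and $B_m$ are both at home, the payoff of $B_m$ is
at most $s_m$.
\item If $B_{m-1}$ and $B_m$ are both away, $B_m$ can obtain the
payoff $v_m$ by moving home.
\end{enumerate}
\end{lemma}

Condition~\eqref{eq:ring} requires some mobiles to have $v_m$ far
below $s_m$. We obtain them by letting heavy mobiles drive light ones
down a long ladder of successively worse BSs.

\begin{lemma}
\label{lem:ladder}
Let $3\leq p\leq q$ and $n,K\geq1$ be integers such that $Z=nq+1$
satisfies $Z\geq q+2p^2$ and $Z>Kp$. Put $\mu=(Z-Kp)/(2\alpha q)$. If
\begin{equation}
\label{eq:ladder}
\mu^K>\big((2\alpha)^{12}q^4Z\big)^n ,
\end{equation}
then some network with weights in $[p-2,q]$ has no $\alpha$-NE.
\end{lemma}
\begin{IEEEproof}
Take BSs $0,\dots,k$, called \emph{rungs}, and three kinds of mobiles.
\begin{itemize}
\item Heavy mobiles $H_1,\dots,H_{nk}$ have weight $q$. For
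$0\leq t<k$, the mobiles $H_{tn+1},\dots,H_{tn+n}$ list rung $t$, with
gain $1$.
\item Light mobiles $W_1,\dots,W_K$ have weight $p$ and list all
rungs, with gain $\mu^{-t}$ at rung $t$.
\item Separators have weight $p$. Each lists a private BS, at which
its payoff is $1$.
\end{itemize}
Writing $D$ for each of the distinct separators, form the ring
\[
H_1,D,H_2,\dots,D,H_{nk},W_1,D,W_2,\dots,W_K,D .
\]
There is no separator between $H_{nk}$ and $W_1$, so $L=2nk+2K-1$. Set
$s_m=1/(2\alpha)$ for all $m$. Set $v_m=2\alpha$ for separators,
$v_m=2\alpha Z$ for heavy mobiles, and $v_m=2\alpha Z\mu^{-k}$ for
light mobiles. Condition~\eqref{eq:ring} becomes
\[
\mu^{kK}\geq Z^{nk+K}\big((2\alpha)^6q^2\big)^{2nk+2K-1},
\]
which holds for large $k$ by~\eqref{eq:ladder}. Apply
Lemma~\ref{lem:ring}. By Lemma~\ref{lem:list}, it suffices to show
that there is no stable state. Suppose that there is one.

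By parts 2 and 3 of Lemma~\ref{lem:ring}, a separator is at home if
and only if its predecessor is away. A heavy mobile earns at most $Z$
on its rung, so it is at home whenever its predecessor is away.
Therefore
\begin{equation}
\label{eq:chain}
\begin{aligned}
W_K\text{ at home}&\ \Longrightarrow\ H_1\text{ at home},\\
H_l\text{ at home}&\ \Longrightarrow\ H_{l+1}\text{ at home}
\quad(l<nk).
\end{aligned}
\end{equation}

\emph{Case 1: $W_K$ is at home.} By~\eqref{eq:chain}, all heavy
mobiles are at home. Any light mobile can then earn at least
$Z-Kp\geq1$ on rung $0$. So a light mobile whose predecessor is at
home must be away. Starting from $H_{nk}$, we find in turn that
$W_1,\dots,W_K$ are away, a contradiction.

\emph{Case 2: $W_K$ is away.} Suppose that some heavy mobile is at
home. Let $H_l$ be the first, and let $t<k$ be its rung. Its
predecessor is a separator that follows an away mobile, and so is at
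home. Thus $H_l$ earns at most $1/(2\alpha)$. Headrooms on rungs are
integers, so $H_l$ would earn at least $1$ on rung $t$ if it fit
there. Hence it does not fit, and rung $t$ has headroom at most $q$.
The other heavy mobiles of this rung leave a headroom of at least
$q+1$. So the rung holds a light mobile, which earns at most
$q\mu^{-t}$. By~\eqref{eq:chain}, rung $t+1$ holds no heavy mobile.
There the light mobile would earn at least
\[
(Z-Kp)\mu^{-t-1}=2\alpha q\mu^{-t},
\]
which contradicts stability.

Hence all heavy mobiles are away, and they leave no room for a light
mobile on rungs $0,\dots,k-1$. A light mobile that is away is
therefore on rung $k$, and earns at most $Z\mu^{-k}$. So a light
mobile whose predecessor is away must be at home. Starting from
$H_{nk}$, we find in turn that $W_1,\dots,W_K$ are at home, again a
contradiction.
\end{IEEEproof}

\begin{proposition}
\label{prop:none}
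For all sufficiently small $\beta$,
\[
\frac{1}{900\,\beta\ln(1/\beta)}\leq\aE(\beta,\infty)\leq A(\beta).
\]
For every fixed $\rho\in(1,\infty)$, as $\beta\to0$,
\[
\beta^{-\frac{\rho-1}{\rho+12}+o(1)}\leq\aE(\beta,\rho)
\leq\beta^{-\frac{\rho-1}{\rho+1}+o(1)} .
\]
\end{proposition}
\begin{IEEEproof}
The upper bounds follow from Proposition~\ref{prop:conv}.

For the first lower bound, put $\alpha=1/(900\beta\ln(1/\beta))$,
$p=3$ and $q=\lceil80\ln(1/\beta)\rceil$. Let $n$ be the largest
integer with $Z=nq+1\leq1/\beta$, and let $K=\lfloor Z/6\rfloor$.
Weights of at least $1$ correspond to loads of at least $\beta$. As
$\beta\to0$, we have $Z\beta\to1$ and
\[
\mu\geq\frac{Z}{4\alpha q}\to\frac{900}{320}>e .
\]
So, for small $\beta$, the logarithm of the left side
of~\eqref{eq:ladder} exceeds $K$. Since $2\alpha q\leq Z$, the
logarithm of the right side is at most $13n\ln Z\leq13Z/80$. This is
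less than $K$ for large $Z$, and Lemma~\ref{lem:ladder} applies.

For the second, use the parameters in~\eqref{eq:par} and
$\alpha=\beta^{-\theta}$, where $0<\theta<(\tau-1)/(\tau+12)$. Take
logarithms in~\eqref{eq:ladder} and divide by $n\ln(1/\beta)$. The
left side tends to $\tau(1-\theta)$, and the right side tends to the
smaller number $1+12\theta$. So Lemma~\ref{lem:ladder} applies for
small $\beta$. Now let $\tau$ tend to $\rho$.
\end{IEEEproof}

\begin{remark}
These networks have no pure Nash equilibrium, so
Conjecture~3.1 of~\cite{sks} fails. On them, MAPC with any margin up
to $\alpha$ runs forever from every initial association. In the first
construction all loads are $O(\beta\ln(1/\beta))$, so small SINR
targets do not prevent this. By the second construction, neither do
targets whose ratios are arbitrarily close to one.
\end{remark}

\section{Conclusion}
\label{sec:con}
We extended the convergence of selfish association and power control
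to arbitrary gains and SINR targets by means of a switching margin.
For loads of at least $\beta$, with $\beta\to0$, we found the worst
case margin that excludes cycles up to a factor $1+o(1)$, and the
margin that guarantees an equilibrium up to a constant factor. For
loads within a fixed ratio $\rho$, we found the exponent of the first
margin. For the second we have only the bounds $(\rho-1)/(\rho+12)$
and $(\rho-1)/(\rho+1)$ on the exponent, and closing this gap is open.
We also do not know the best margins when the gains follow a path loss
law in the plane.

\appendices
\section{Proof of Lemma~\ref{lem:ring}}
\subsection{Construction}
Put $g=2\alpha q$ and $\lambda=2\alpha g=4\alpha^2q$. Starting from
$x_1>0$, define
\[
y_m=\frac{v_m}{s_m}x_m,\qquad d_m=\lambda y_m\qquad(1\leq m\leq L),
\]
and $x_{m+1}=\lambda d_m$ for $m<L$. By~\eqref{eq:ring},
$x_1\geq\lambda d_L$. Thus $x_{m+1}\geq\lambda d_m$ for all $m$ modulo
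$L$. Choose $x_1$ so small that all these numbers are at most $1/4$.

Let $w_m$ be the weight of $B_m$. Since $Z-w_m-x_m\geq2p^2-1/4$,
splitting gives an integer $\nu_m\geq1$ and a number
$z_m\in[p-7/4,p-5/4]$ with
\[
Z-w_m-x_m=\nu_mz_m .
\]
Put $z'_m=z_m+x_m-y_m$, which lies in $[p-2,p-1]$.

For each $m$ add two \emph{gates} $G_m,G'_m$, which form the home of
$B_m$, and a \emph{relay} $R_m$. The gain of $B_m$ is $s_m/x_m$ at
$G_m$ and $s_m/Z$ at $G'_m$. Add an \emph{input} mobile $I_m$ and two
\emph{output} mobiles $O_m,O'_m$, each listing two BSs as follows.
\begin{center}
\begin{tabular}{c|c|c|c}
mobile & weight & gain $g$ at & gain $1$ at\\ \hline
$I_m$ & $z_m$ & $R_{m-1}$ & $G_m$\\
$O_m$ & $z'_m$ & $G_m$ & $R_m$\\
$O'_m$ & $z'_m$ & $G'_m$ & $R_m$
\end{tabular}
\end{center}
Finally add \emph{ballast} mobiles, each listing a single BS with gain
$1$. Each of $G_m$ and $G'_m$ has $\nu_m-1$ ballast mobiles of weight
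$z_m$. The ballast of $R_m$ has total weight
$Z-z'_m-z_{m+1}-d_m\geq2p^2-p$, split into weights in $[p-2,p-1]$.

When all its ballast is present, a BS has the following headroom.
\begin{center}
\begin{tabular}{c|l|l}
BS & other occupants & headroom\\ \hline
$G_m$ & $I_m$ & $w_m+x_m<2q$\\
$G_m$ & $I_m,O_m$ & $w_m+x_m-z'_m\geq1$\\
$G_m$ & $I_m,B_m$ & $x_m$\\
$G_m$ & $O_m,B_m$ & $y_m$\\
$G'_m$ & $O'_m$ & $w_m+y_m\geq1$\\
$G'_m$ & $O'_m,B_m$ & $y_m$\\
$R_m$ & $I_{m+1}$ & $z'_m+d_m\geq1$\\
$R_m$ & one output & $z_{m+1}+d_m\leq q$\\
$R_m$ & $I_{m+1}$, one output & $d_m$
\end{tabular}
\end{center}

\subsection{Stable States}
Fix a stable state. Ballast mobiles are allowed to be idle, so their
presence has to be proved.

\emph{Step 1: If $B_m$ is not at $G_m$, then $O_m$ is at $G_m$. The
same holds for $G'_m$ and $O'_m$.}
All the mobiles other than $B_m$ that list the gate fit together, with
headroom at least $1$. So the output can earn at least $g>\alpha q$
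there, and it is not idle. Suppose that it is at $R_m$. If all the
ballast of $R_m$ is present, the headroom is at most $q$. If not, an
idle ballast mobile fails to fit, and the headroom is at most $p-1$.
In both cases the output earns at most $q$ and has an $\alpha$-move, a
contradiction.

\emph{Step 2: No input or output is idle, and every relay has all its
ballast.}
By Step~1, at most one of $O_m,O'_m$ is absent from its gate. That
output, $I_{m+1}$ and the ballast of $R_m$ fit together at $R_m$, and
no other mobile is there. So none of them is idle.

\emph{Step 3: If $B_m$ is at $G_m$, then $O_m$ is at $R_m$. The same
holds for $G'_m$ and $O'_m$.}
Otherwise, by Step~2, the output shares the gate with $B_m$. All other
occupants of the gate have weight $z_m$. There are at most $\nu_m-1$
of them, since $y_m<z_m$. If there were fewer, an idle ballast mobile
would fit. Hence the headroom is exactly $y_m$, and the output earns
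$gy_m$. The other output is at its own gate by Step~1. So a move to
$R_m$ would earn at least $d_m=2\alpha gy_m$, a contradiction.

\emph{Step 4: Every gate has all its ballast, and $B_m$ is not idle.}
By Steps~1 and~3, each gate holds either $B_m$ or its output, but not
both. Either one fits together with the ballast and, at $G_m$, with
$I_m$. So no ballast mobile of a gate is idle, and $G_m$ has room for
$I_m$. Moreover, all the mobiles that list $G'_m$ fit there together.
So $B_m$ is not idle, which proves part~1.

\emph{Step 5: Part 2.}
Let $B_{m-1}$ be at home. Then $R_{m-1}$ holds exactly one output, so
it is worth $gd_{m-1}$ to $I_m$. At $G_m$, the input earns at least
$x_m\geq2\alpha gd_{m-1}$. Hence $I_m$ is at $G_m$. If $B_m$ is at
$G_m$, it earns $(s_m/x_m)x_m=s_m$. If it is at $G'_m$, it earns at
most $(s_m/Z)Z=s_m$.

\emph{Step 6: Part 3.}
Let $B_{m-1}$ be away. Then $R_{m-1}$ holds no output, so it is worth
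at least $g=2\alpha q$ to $I_m$, while $G_m$ is worth less than $2q$.
Hence $I_m$ is at $R_{m-1}$. If $B_m$ is also away, $G_m$ holds only
$O_m$ and its ballast. By moving there, $B_m$ earns
$(s_m/x_m)y_m=v_m$. This completes the proof. \hfill$\blacksquare$

\end{document}
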